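# A short proof of the dimension-free distribution theory for generalized distance correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the non-asymptotic Gaussian approximation for the sample generalized distance correlation of two independent random vectors of arbitrary dimensions. The observations are i.i.d., and the doubly centered distances have positive variances and finite moments of order $2+\delta$, where $0<\delta\le1$. The known error bound is recovered in full. A projection identity removes the Hoeffding remainder and the random denominator together, so that only one smoothing parameter is needed. A conditional expectation of the same Lindeberg expansion proves that Half-Permutation calibration is consistent under any joint distribution, provided that the product of the two standardized moments is $o(n^{\delta/2})$. No joint approximation of two resamples is required.

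## 1. Introduction

Distance covariance (Székely et al., 2007) and its metric and kernel versions (Gretton et al., 2007; Lyons, 2013; Sejdinovic et al., 2013) are standard tools for testing independence. In fixed dimensions, their null limits are weighted sums of chi-squared variables. In growing dimensions, normal limits hold under additional conditions (Zhu et al., 2020; Gao et al., 2021).

The source paper, cited below as [S], covers both regimes under a moment condition of order $2+\delta$. Its main result, Theorems 3.2 and 3.3, bounds the Kolmogorov distance from the statistic to a Gaussian quadratic form under independence. Its Theorem 4.1 shows that a Half-Permutation procedure estimates the approximating law whenever that bound tends to zero.

The closest earlier Gaussian approximations have the same exponent as [S]. Xu et al. (2014, Corollary 2.6) treat inner products of finite-dimensional vectors. Huang et al. (2023, Theorem 2) treat kernels satisfying an $L^{2+\delta}$ approximation assumption, using spectral truncation and the Carbery–Wright inequality. Neither statement covers the self-normalized statistic or its permutation distribution. The sharp rates of Liu et al. (2026) and the spectral calibration of Edelmann (2026) concern a fixed distribution, and are not uniform in the dimensions.

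We prove all three theorems of [S] under their original assumptions. We keep the replacement scheme of Lindeberg (1922), whose use for multilinear forms is classical (see Mossel et al., 2010). The rest of the argument is simplified in three ways.

1. **One reduction.** In [S], passing to the sample correlation takes a remainder lemma, a ratio-consistency lemma whose proof is referred to Gao et al. (2021), an exceptional event and three tuning parameters. We use one $L^1$ estimate, obtained from an orthogonal projection.
2. **One smoothing step.** All errors are added at the level of characteristic functions. A single Fourier inversion then does the work of both the smooth test functions and the imported anti-concentration lemma.
3. **One expansion.** For Half-Permutation, [S] uses four more lemmas, a bivariate replacement argument with four classes of overlapping pairs, and a count of overlaps. We instead take a conditional expectation of the expansion already used for Theorem 3.2.

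Beyond elementary probability, the proofs use only the spectral theorem and Fourier inversion.

Section 2 introduces the statistic. Sections 3 and 4 state the results, with the three theorems numbered as in [S], and Section 5 concludes. All proofs are in the appendices.

Throughout, $C$ is an absolute constant that may change from line to line. We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The Euclidean, $L^r$ and supremum norms are $|\cdot|$, $\|\cdot\|_r$ and $\|\cdot\|_\infty$. The characteristic function of a distribution function $F$ is $\widehat F$.

## 2. Estimation of generalized distance correlation

### 2.1. Setting

Let $(X_k,Y_k)$, $k\in[n]$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Let $\rho_X$ and $\rho_Y$ be measurable metrics of negative type, with $E\rho_X(X_1,X_2)$ and $E\rho_Y(Y_1,Y_2)$ finite. The dimensions, the metrics and the distribution may depend on $n$. Put
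$$d_X(x,x')=\rho_X(x,x')-E\rho_X(x,X_1)-E\rho_X(x',X_1)+E\rho_X(X_1,X_2)$$
and $F_X=\|d_X(X_1,X_2)\|_2$. Define $d_Y$ and $F_Y$ likewise.

**Assumption 2.1.** We have $0<F_X,F_Y<\infty$ and, for some $0<\delta\le1$,
$$M_{X,\delta}=E\left|\frac{d_X(X_1,X_2)}{F_X}\right|^{2+\delta}<\infty,\qquad M_{Y,\delta}=E\left|\frac{d_Y(Y_1,Y_2)}{F_Y}\right|^{2+\delta}<\infty .$$

This is condition (3.8) of [S]. We abbreviate
$$r=2+\delta,\qquad M=M_{X,\delta}M_{Y,\delta},\qquad \varepsilon=M/n^{\delta/2},\qquad \tau=\varepsilon^{1/r}.$$
Both factors of $M$ are at least one, so
$$\tau^2=M^{2/r}n^{-\delta/r}\ge n^{-1/3}.\tag{2.1}$$

### 2.2. The unbiased estimator as a projection

Let $n\ge4$ and $K=\binom n2$. Regard $x_{kl}=\rho_X(X_k,X_l)$ and $y_{kl}=\rho_Y(Y_k,Y_l)$ as vectors in $\mathbb R^K$, indexed by unordered pairs. Summing over ordered tuples of distinct indices, set
$$s_2=\sum x_{kl}y_{kl},\qquad s_3=\sum x_{jk}y_{kl},\qquad s_4=\sum x_{jj'}y_{kl}.$$
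The sample generalized distance covariance and correlation are
$$\mathcal V_n(X,Y)=\frac{s_2}{(n)_2}-\frac{2s_3}{(n)_3}+\frac{s_4}{(n)_4},\qquad R_n=\frac{\mathcal V_n(X,Y)}{\sqrt{\mathcal V_n(X,X)\mathcal V_n(Y,Y)}},$$
with $R_n=0$ when the denominator vanishes.

Define $D:\mathbb R^n\to\mathbb R^K$ by $(Du)_{kl}=u_k+u_l$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range. Since $D^\top D=(n-2)I+\mathbf 1\mathbf 1^\top$, the projection $I-\Pi=D(D^\top D)^{-1}D^\top$ has trace $n$, and
$$2x^\top\Pi y=s_2-\frac{2(s_2+s_3)}{n-2}+\frac{2s_2+4s_3+s_4}{(n-1)(n-2)}=n(n-3)\mathcal V_n(X,Y).$$
This is the U-centering formula of Székely and Rizzo (2014). Zhang (2026) develops its interpretation as a projection.

Put $a_{kl}=d_X(X_k,X_l)/F_X$ and $b_{kl}=d_Y(Y_k,Y_l)/F_Y$. The vectors $x-F_Xa$ and $y-F_Yb$ lie in the range of $D$. Therefore, with $0/0=0$,
$$R_n=\frac{a^\top\Pi b}{|\Pi a|\,|\Pi b|}.\tag{2.2}$$

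## 3. Distribution theory under independence

The leading term of $\mathcal V_n(X,Y)$ is $Q_n=(n)_2^{-1}\sum_{k\ne l}d_X(X_k,X_l)d_Y(Y_k,Y_l)$. We use the scalings
$$\bar Q=\sqrt{n(n-1)}\,\frac{Q_n}{F_XF_Y},\qquad \bar R=\sqrt{n(n-1)}\,R_n .$$

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, $X$ and $Y$ are independent, and $n\ge4$. Then $E|\bar R-\bar Q|\le C\tau^2$.*

To define the Gaussian counterpart of $Q_n$, take the $L^2$ spectral expansion
$$-d_X(x,x')=\sum_j\lambda_{j,X}\varphi_{j,X}(x)\varphi_{j,X}(x')$$
over the nonzero eigenvalues, and do the same for $Y$. The eigenfunctions are orthonormal. They are centered because $Ed_X(x,X_1)=0$. For $\alpha=(j,j')$, let
$$\lambda_\alpha=\frac{\lambda_{j,X}\lambda_{j',Y}}{F_XF_Y},\qquad \varphi_\alpha(x,y)=\varphi_{j,X}(x)\varphi_{j',Y}(y),\qquad \langle u,v\rangle=\sum_\alpha\lambda_\alpha u_\alpha v_\alpha .$$
Then $\sum_\alpha\lambda_\alpha^2=1$. The last series converges in $L^2$ whenever $u$ and $v$ are independent sequences, each with orthonormal coordinates.

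Let $\gamma_k=(\gamma_{k\alpha})_\alpha$, $k\in[n]$, consist of i.i.d. standard normal variables independent of the data. Define
$$Z_n=\frac{F_XF_Y}{n(n-1)}\sum_{k\ne l}\langle\gamma_k,\gamma_l\rangle,\qquad G=\sum_\alpha\lambda_\alpha\Big\{\Big(\frac1{\sqrt n}\sum_{k=1}^n\gamma_{k\alpha}\Big)^2-1\Big\}.$$
Thus $Z_n$ is the Gaussian quadratic form (3.7) of [S]. The distribution function $H$ of $G$ is the weighted chi-squared law in Remark 3 of [S].

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, $X$ and $Y$ are independent, and $n\ge2$. Then*
$$\sup_z|P(Q_n\le z)-P(Z_n\le z)|\le C\left(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta/2}}\right)^{1/(2\delta+5)}.$$

**Theorem 3.3.** *Under the same conditions, for $n\ge4$,*
$$\sup_z\Big|P(R_n\le z)-P\Big(\frac{Z_n}{F_XF_Y}\le z\Big)\Big|+\sup_z|P(\bar R\le z)-H(z)|\le C\left(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta/2}}\right)^{1/(2\delta+5)}.$$

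Working with characteristic functions also gives a better exponent, at the cost of one Gaussian integral. None of the three theorems relies on this refinement.

**Proposition 3.4.** *Under their respective conditions, Theorems 3.2 and 3.3 hold with the exponent $1/(2\delta+4)$.*

**Remark 1.** For $\delta=1$ and bounded $M$, the proposition improves $n^{-1/14}$ to $n^{-1/12}$. Huang and Orbanz (2024) construct second-order U-statistics with approximation error of order $n^{-1/12}$. Their examples are not distance covariances, and we claim no lower bound for $R_n$.

## 4. Half-Permutation calibration

Let $n=2m$ with $m\ge4$. For $A\subset[n]$ of size $m$ and a bijection $\sigma:A\to A^c$, let $R_{m,A,\sigma}$ be the sample generalized distance correlation of the pairs $(X_k,Y_{\sigma(k)})$, $k\in A$. There are $N=n!/m!$ choices of $(A,\sigma)$. The Half-Permutation distribution of [S] is
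$$H_N(z)=\frac1N\sum_{A,\sigma}\mathbb I\big\{\sqrt{m(m-1)}\,R_{m,A,\sigma}\le z\big\}.$$

**Theorem 4.1.** *Under Assumption 2.1, for even $n\ge8$ and any joint distribution of $(X,Y)$,*
$$E\|H_N-H\|_\infty\le C\left(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta/2}}\right)^{2/(5\delta+10)}.$$
*In particular, $\|H_N-H\|_\infty\to0$ in probability if $M_{X,\delta}M_{Y,\delta}=o(n^{\delta/2})$.*

**Remark 2.** The last assertion is Theorem 4.1 of [S]. Its proof there shows that two resamples are nearly independent, in the manner of Hoeffding (1952). We follow one resample and average over the observations that it has not yet used. This adapts the idea behind Chatterjee's (2006) Lindeberg principle for exchangeable variables. Wang and Xu (2021) apply Lindeberg's method to a different randomization test, for high-dimensional means.

## 5. Conclusion

Under Assumption 2.1, the null approximation and its Half-Permutation estimate both follow from identity (A.1) below. Its expectation gives Theorem 3.2. Together with Lemma 3.1, the same expectation gives Theorem 3.3, and the conditional expectation gives Theorem 4.1. We have not revisited the power analysis or the Monte Carlo implementation in [S], which build on these theorems.

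## APPENDIX

We use two elementary lemmas, proved after the references.

**Lemma A.1.** *Let $F$ be a possibly random distribution function. Suppose that $E|\widehat F(t)-\widehat H(t)|\le\sum_jc_j|t|^{\theta_j}$ for all $t$, where the sum is finite, $c_j\ge0$ and $1\le\theta_j\le3$. Then, for every $h>0$,*
$$E\|F-H\|_\infty\le C\Big(\sqrt h+\sum_jc_jh^{-\theta_j}\Big).$$

**Lemma A.2.** *Let $\eta_1,\dots,\eta_L$ be independent centered variables with finite moments of order $r=2+\delta\in(2,3]$.*

*(i) We have $E|\sum_j\eta_j|^r\le4L^{r/2}\max_jE|\eta_j|^r$.*

*(ii) If they are identically distributed, then $E|L^{-1}\sum_j\eta_j^2-E\eta_1^2|\le3L^{-\delta/r}\|\eta_1\|_r^2$.*

The theorems and the proposition are trivial when $\varepsilon>1$, so we assume $\varepsilon\le1$ in their proofs.

### A.1. Proof of Theorem 3.2

Put $\xi_k=(\varphi_\alpha(X_k,Y_k))_\alpha$. By independence of $X$ and $Y$, its coordinates are centered and orthonormal. For $k\ne l$, the variable $\langle\xi_k,\xi_l\rangle=a_{kl}b_{kl}$ has $r$th absolute moment $M$. Write
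$$T(w_1,\dots,w_n)=(n)_2^{-1/2}\sum_{k\ne l}\langle w_k,w_l\rangle .$$
Then $\bar Q=T(\xi_1,\dots,\xi_n)$, and $\bar Z:=T(\gamma_1,\dots,\gamma_n)$ equals $\sqrt{n(n-1)}\,Z_n/(F_XF_Y)$. Let
$$S_k=T(\xi_1,\dots,\xi_{k-1},0,\gamma_{k+1},\dots,\gamma_n),\qquad v_k=2(n)_2^{-1/2}\Big(\sum_{j<k}\xi_j+\sum_{j>k}\gamma_j\Big),$$
and set $U_k=\langle\xi_k,v_k\rangle$ and $W_k=\langle\gamma_k,v_k\rangle$.

The Taylor remainder $\omega(x)=e^{ix}-1-ix+x^2/2$ satisfies $|\omega(x)|\le\min(x^2,|x|^3)\le|x|^r$. Since $S_k+U_k=S_{k+1}+W_{k+1}$, telescoping gives
$$e^{it\bar Q}-e^{it\bar Z}=\sum_{k=1}^ne^{itS_k}\Big\{it(U_k-W_k)-\frac{t^2}2(U_k^2-W_k^2)+\omega(tU_k)-\omega(tW_k)\Big\}.\tag{A.1}$$

Let $\mathcal F_k$ be generated by $(X_j,Y_j)_{j<k}$ and $(\gamma_j)_{j>k}$. Given $\mathcal F_k$, the variable $S_k$ is fixed, while $U_k$ and $W_k$ are centered with the same variance $\sigma_k^2=\sum_\alpha\lambda_\alpha^2v_{k\alpha}^2$. Hence only the $\omega$ terms contribute to the expectation of (A.1).

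To bound these terms, note that a centered normal variable with the same variance as a variable $\eta$ has $r$th absolute moment at most $2E|\eta|^r$, by Jensen's inequality. Given $\mathcal F_k$, this compares $W_k$ with $U_k$. Given $(X_k,Y_k)$, it compares $\langle\xi_k,\gamma_j\rangle$ with $\langle\xi_k,\xi_j\rangle$. Under the latter conditioning, $U_k$ is a sum of $n-1$ independent centered terms. Lemma A.2(i) therefore yields
$$E|U_k|^r+E|W_k|^r\le3E|U_k|^r\le CMn^{-r/2}=C\varepsilon/n .\tag{A.2}$$
Thus $|Ee^{it\bar Q}-Ee^{it\bar Z}|\le C\varepsilon|t|^r$.

Expanding the squares in $G$ gives
$$G=\sqrt{1-1/n}\,\bar Z+\frac1n\sum_{k,\alpha}\lambda_\alpha(\gamma_{k\alpha}^2-1).$$
Here $E\bar Z^2=2$, and the last term is centered with variance $2/n$. By (2.1),
$$E|G-\bar Z|\le3n^{-1/2}\le3\tau^2.\tag{A.3}$$
Consequently, the distribution function $F$ of either $\bar Q$ or $\bar Z$ satisfies
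$$|\widehat F(t)-\widehat H(t)|\le C(\varepsilon|t|^r+\tau^2|t|).\tag{A.4}$$

Apply Lemma A.1 with $h=\varepsilon^{2/(2r+1)}$. Then $\varepsilon h^{-r}=\sqrt h$, and $\tau^2/h\le\sqrt h$ because $2/r\ge3/(2r+1)$. Hence $\|F-H\|_\infty\le C\varepsilon^{1/(2\delta+5)}$ in both cases. The theorem follows from the triangle inequality and the scale invariance of the Kolmogorov distance. ∎

### A.2. Proof of Theorem 3.3

By Lemma 3.1, $|Ee^{it\bar R}-Ee^{it\bar Q}|\le C\tau^2|t|$. So (A.4) also holds for the distribution function of $\bar R$, and the last paragraph of Section A.1 applies unchanged. ∎

### A.3. Proof of Theorem 4.1

For fixed $A$, the samples $(X_k)_{k\in A}$ and $(Y_k)_{k\in A^c}$ are independent, whatever the joint law of $(X,Y)$. Thus $H_N$ is an average over $A$ of ordinary permutation distributions, each computed from $m$ i.i.d. pairs with law $P_X\times P_Y$. By the triangle inequality, it suffices to bound the expected error of one of them. Replacing $n$ by $m$ changes $\varepsilon$ by a factor of at most $\sqrt2$. We may therefore rename $m$ as $n$, assume independence and use the notation of Section A.1.

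Let $\mathcal G$ consist of the events, determined by the data, that are invariant under separate permutations of the two samples. The permutation distribution is $F(z)=P(\bar R\le z\mid\mathcal G)$. Since $G$ is independent of the data, Lemma 3.1 and (A.3) give
$$E|\widehat F(t)-\widehat H(t)|\le C\tau^2|t|+E\big|E(e^{it\bar Q}-e^{it\bar Z}\mid\mathcal G)\big|.\tag{A.5}$$

We condition the $k$th term of (A.1) first on the larger field $\mathcal G_k=\mathcal G\vee\mathcal F_k$. Then $S_k$ is fixed, and $W_k$ still has mean zero and variance $\sigma_k^2$. For $j,l\ge k$, put
$$U_k^{jl}=\sum_\alpha\lambda_\alpha\varphi_\alpha(X_j,Y_l)v_{k\alpha}.$$
Exchanging $X_k$ with $X_j$ and $Y_k$ with $Y_l$ preserves the joint law, fixes every event in $\mathcal G_k$, and turns $U_k$ into $U_k^{jl}$. These two variables therefore have the same conditional law given $\mathcal G_k$.

Let $L=n-k+1$. The $L^2$ variables $U_k^{jl}$ are pairwise orthogonal, because both factors of $\varphi_\alpha$ are centered. Each has second moment $4/n$. Hence
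$$E|E(U_k-W_k\mid\mathcal G_k)|\le E\Big|\frac1{L^2}\sum_{j,l\ge k}U_k^{jl}\Big|\le\frac2{L\sqrt n}.$$
The $L$ variables $U_k^{jj}$ are i.i.d. given $\mathcal F_k$. By Lemma A.2(ii), Jensen's inequality and (A.2),
$$E|E(U_k^2-W_k^2\mid\mathcal G_k)|\le E\Big|\frac1L\sum_{j\ge k}(U_k^{jj})^2-\sigma_k^2\Big|\le\frac{3\|U_k\|_r^2}{L^{\delta/r}}\le\frac{CM^{2/r}}{nL^{\delta/r}}.$$

By (2.1), each of these bounds sums over $k$ to at most $C\tau^2$. The $\omega$ terms are again controlled by (A.2). Thus (A.5) becomes
$$E|\widehat F(t)-\widehat H(t)|\le C(\tau^2|t|+\tau^2t^2+\tau^r|t|^r).$$
Lemma A.1 with $h=\tau^{4/5}$ gives $E\|F-H\|_\infty\le C\tau^{2/5}=C\varepsilon^{2/(5\delta+10)}$. ∎

## REFERENCES

[S] The source paper: manuscript on generalized distance covariance and Half-Permutation calibration, with running title *Test of Independence*.

S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34:2061–2076, 2006.

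A. Choudhary and A. K. Kuchibhotla. On the Lévy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441, 2026.

D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793, 2026.

L. Gao, Y. Fan, J. Lv and Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.*, 49:1999–2020, 2021.

A. Gretton, K. Fukumizu, C. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.*, 20, 2007.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23:169–192, 1952.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

K. H. Huang, X. Liu, A. B. Duncan and A. Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Conference on Learning Theory*, 3827–3918, 2023.

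K. H. Huang and P. Orbanz. Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437, 2024.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.

C. Liu, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656, 2026.

R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41:3284–3305, 2013.

N. Mantel. The detection of disease clustering and a generalized regression approach. *Cancer Res.*, 27:209–220, 1967.

E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41:2263–2291, 2013.

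G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.*, 42:2382–2412, 2014.

G. J. Székely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 35:2769–2794, 2007.

R. Wang and W. Xu. An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860, 2021.

M. Xu, D. Zhang and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244, 2014.

X. Zhang. U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364, 2026.

C. Zhu, X. Zhang, S. Yao and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.*, 48:3366–3394, 2020.

## APPENDIX: LEMMAS AND PROOFS

### B.1. Proofs of the lemmas

The devices used here are classical. Lemma A.1 combines Esseen's smoothing and concentration arguments, and Lemma A.2 contains special cases of the Rosenthal and von Bahr–Esseen inequalities (see Petrov, 1995). Choudhary and Kuchibhotla (2026) obtain finer Fourier concentration bounds for $G$. The proof of Lemma 3.1 uses the averaging device of Hoeffding (1963), and its last step is a form of the permutation variance formula of Mantel (1967).

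**Proof of Lemma A.1.** Let $\zeta$ be the mean of four independent uniform variables on $[0,1]$. Its characteristic function $\chi$ satisfies $|\chi(s)|\le C(1+|s|)^{-4}$. Let $F_h$ and $H_h$ be the convolutions of $F$ and $H$ with the law of $h\zeta$. Then $F_h(z)\le F(z)\le F_h(z+h)$, and likewise for $H$. Together with Fourier inversion, this gives
$$\|F-H\|_\infty\le\|F_h-H_h\|_\infty+h\|H_h'\|_\infty\le\int_{\mathbb R}\Big\{\frac{|\widehat F(t)-\widehat H(t)|}{|t|}+h|\widehat H(t)|\Big\}|\chi(ht)|\,dt .$$
Since $\sum_\alpha\lambda_\alpha^2=1$,
$$|\widehat H(t)|=\prod_\alpha(1+4\lambda_\alpha^2t^2)^{-1/4}\le(1+4t^2)^{-1/4}\le|t|^{-1/2}.$$
Take expectations and substitute $s=ht$. ∎

**Proof of Lemma A.2.** (i) Let $S=\sum_j\eta_j$ and $f(x)=x|x|^\delta$, so that $|f(s+x)-f(s)|\le2|x|(|s|^\delta+|x|^\delta)$. By independence, centering and the bound $E|S-\eta_j|^\delta\le(ES^2)^{\delta/2}$,
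$$E|S|^r=\sum_jE\big[\eta_j\{f(S)-f(S-\eta_j)\}\big]\le2(ES^2)^{r/2}+2\sum_jE|\eta_j|^r.$$
Each of the two terms is at most $2L^{r/2}\max_jE|\eta_j|^r$.

(ii) Scale so that $\|\eta_1\|_r=1$, and split $\eta_j^2$ according to whether $|\eta_j|\le L^{1/r}$. The average of the bounded parts has variance at most $L^{-1}L^{(4-r)/r}=L^{-2\delta/r}$. The remaining parts are nonnegative with mean at most $L^{-\delta/r}$, so they contribute at most $2L^{-\delta/r}$. ∎

**Proof of Lemma 3.1.** Put $\nu_X=|\Pi a|/\sqrt K$ and $\nu_Y=|\Pi b|/\sqrt K$. Since $\bar Q=\sqrt{2/K}\,a^\top b$, formula (2.2) gives the identity
$$\bar R-\bar Q=(1-\nu_X\nu_Y)\bar R-\sqrt{2/K}\,a^\top(I-\Pi)b.\tag{B.1}$$
The vectors $a$ and $b$ are independent, and double centering gives $Eaa^\top=Ebb^\top=I$. Therefore
$$E\{a^\top(I-\Pi)b\}^2=E\,a^\top(I-\Pi)a=\operatorname{tr}(I-\Pi)=n.$$
In particular, the last term of (B.1) has $L^1$ norm at most $\sqrt{2n/K}\le C\tau^2$.

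Next, let $L=\lfloor n/2\rfloor$. The quantity $|a|^2/K$ is the average, over permutations $\pi$ of $[n]$, of the i.i.d. sample means $L^{-1}\sum_{j\le L}a_{\pi(2j-1),\pi(2j)}^2$. Lemma A.2(ii) gives
$$E|1-\nu_X|\le E|1-\nu_X^2|\le3L^{-\delta/r}M_{X,\delta}^{2/r}+n/K\le C\tau^2.$$
The same holds for $\nu_Y$. By independence and $E\nu_X\le1$, it follows that $E|1-\nu_X\nu_Y|\le C\tau^2$.

It remains to bound $E(\bar R^2\mid a,\nu_Y)$ by a constant. Let $u=\Pi b/|\Pi b|$, with $u=0$ if $\Pi b=0$, and let $\Gamma=E(uu^\top\mid\nu_Y)$. Relabeling the $Y$ sample permutes the coordinates of $u$ and preserves $\nu_Y$. An entry of $\Gamma$ thus depends only on whether its two index pairs share zero, one or two elements. Equivalently,
$$\Gamma=c_1I+c_2DD^\top+c_3\mathbf 1\mathbf 1^\top$$
for some scalars $c_1,c_2,c_3$. Since $\Pi D=0$ and $\Pi\mathbf 1=0$, we get $\Gamma=\Pi\Gamma\Pi=c_1\Pi$. Taking traces gives $c_1\le1/(K-n)$. By (2.2),
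$$E(\bar R^2\mid a,\nu_Y)\le\frac{2K}{K-n}\le6 .$$
The first term of (B.1) therefore has $L^1$ norm at most $\sqrt6\,E|1-\nu_X\nu_Y|\le C\tau^2$. ∎

This completes the proofs of Theorems 3.2, 3.3 and 4.1.

### B.2. Proof of Proposition 3.4

Let $g$ be a finite-dimensional standard normal vector. Let $\Psi=g^\top Bg+c^\top g+c_0$ and $\Lambda=w^\top g+w_0$ have real coefficients, with $B$ symmetric. Put $s=\|\Lambda\|_2$ and $\beta=(1+4\operatorname{tr}B^2)^{-1/4}$. We first show that
$$|Ee^{i\Psi}\omega(\Lambda)|\le C\beta s^r.\tag{B.2}$$

With $J=(I-2iB)^{-1}$, Gaussian integration gives, for real $u$,
$$\psi(u):=Ee^{i(\Psi+u\Lambda)}=(\det J)^{1/2}e^{f(u)},\qquad f(u)=i(c_0+uw_0)-\tfrac12(c+uw)^\top J(c+uw).$$
The matrix $J$ has operator norm at most one, and $\operatorname{Re}J=J^*J$. Writing $\kappa=|J(c+uw)|$, we obtain
$$|\psi|\le\beta e^{-\kappa^2/2},\qquad |f'|\le s(1+\kappa),\qquad |f''|\le s^2.$$
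Now $\psi''=(f'^2+f'')\psi$ and $\psi'''=(f'^3+3f'f'')\psi$. Hence $|\psi''|\le C\beta s^2$ and $|\psi'''|\le C\beta s^3$. The left side of (B.2) equals $|\psi(1)-\psi(0)-\psi'(0)-\psi''(0)/2|$. By Taylor's theorem, it is at most $C\beta\min(s^2,s^3)\le C\beta s^r$.

Condition on the data and on $\gamma_k$. Apply (B.2) to $g=(\gamma_j)_{j>k}$, with $\Psi=tS_k$ and with $\Lambda=tU_k$ or $tW_k$. Here
$$\operatorname{tr}B^2=\frac{t^2(n-k)(n-k-1)}{n(n-1)}.$$
If there are infinitely many $\alpha$, first retain finitely many. Along a subsequence, the truncated variables converge in conditional $L^2$ almost surely. Inequality (B.2) passes to this limit because $\omega$ is continuous and $|\omega(x)|\le x^2$.

By (A.1), conditional Jensen's inequality and (A.2), for $t\ne0$,
$$|Ee^{it\bar Q}-Ee^{it\bar Z}|\le\frac{C\varepsilon|t|^r}n\Big\{2+\sum_{j=1}^{n-2}\Big(\frac n{j|t|}\Big)^{1/2}\Big\}\le C\varepsilon\Big(\frac{|t|^r}n+|t|^{r-1/2}\Big).$$
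Use this bound in place of $C\varepsilon|t|^r$ in (A.4), and take $h=\tau$ in Lemma A.1. By (2.1), the distribution functions of $\bar Q$, $\bar Z$ and $\bar R$ are each within
$$C(\sqrt\tau+n^{-1}+\tau)\le C\sqrt\tau=C\varepsilon^{1/(2\delta+4)}$$
of $H$. ∎
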